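\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=3cm,bottom=2cm]{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tW}{\tilde W}

\begin{document}

\title{Sharp Boundedness and H\"older Estimates for the EIT Control Space in Convex Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the optimal control formulation of Electrical Impedance Tomography (EIT) due to Abdulla and Seif, the conductivity belongs to the space $\tilde H^1(Q)$ of functions whose derivatives of order at most one in each variable are square integrable in the body $Q$. We determine the bounded convex domains for which these functions are bounded or H\"older continuous. The norms of point values and of increments are shown to be comparable to explicit integrals of the volumes cut from $Q$ by axis-parallel boxes. This holds in every dimension, for every integrability exponent $1<p<\infty$, and uniformly over convex subdomains of the unit cube. For point values it holds for all positive integer orders of mixed smoothness. In convex 2D and 3D domains, $\tilde H^1(Q)$ consists of bounded functions if and only if the reciprocal size of the cross sections is integrable along each axis. This criterion fails in every higher dimension. The exact H\"older exponent in the disc is $1/4$, and in the 3D ball the space contains unbounded functions. The proofs rest on a Newton--Leibniz formula for convex domains.
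\end{abstract}

\noindent{\bf Key words}: Electrical Impedance Tomography, dominating mixed smoothness, embedding theorems, convex domains, Newton--Leibniz formula, reproducing kernel

\smallskip
\noindent{\bf AMS subject classifications}: 46E35, 26D10, 52A20, 46E22, 35R30

\section{Introduction}

The subject of this paper is the dependence of a space of conductivities on the shape of the body. Let $Q\subset\R^n$ be a bounded domain. For $n=2,3$, Abdulla and Seif \cite{AS} treat the inverse EIT problem as an optimal control problem in which the conductivity $\sigma\ge\sigma_0>0$ varies in a ball of the Hilbert space
\begin{equation}\label{space}
\tilde H^1(Q)=\{\sigma:\ D^\alpha\sigma\in L_2(Q)\ \text{for all}\ \alpha\in\{0,1\}^n\}.
\end{equation}
Their proof of convergence of the method of finite differences assumes that the controls are extended to a neighborhood of $Q$. It then uses the embedding
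\begin{equation}\label{half}
\tilde H^1(Q)\hookrightarrow C^{0,\frac12}(\overline Q),
\end{equation}
stated in the last lemma of \cite[Section 3]{AS}. The control set imposes no pointwise upper bound on $\sigma$, so this bound has to come from the norm. However, the norm is tied to the coordinate axes, while a body in tomography is rarely a rectangle. This leads to the following

\medskip
{\bf Embedding Problem:} {\it Given the shape of $Q$, find how large $\sigma(z)$ and $\sigma(z)-\sigma(z')$ can be on the unit ball of $\tilde H^1(Q)$. In particular, decide for which bodies the admissible conductivities are bounded, and find their exact H\"older exponent.}
\medskip

The space \eqref{space} is a Sobolev space with dominating mixed smoothness, a class which goes back to Nikol'skii; see the survey \cite{Schm}. In $\R^n$ and in rectangles, \eqref{half} is classical. Abdulla \cite{Ab} derived it from a Newton--Leibniz formula for rectangles, and deduced it in any bounded domain for the space of \emph{restrictions} of functions defined in $\R^n$. That space can be smaller than \eqref{space}. For spaces defined by derivatives or differences inside the domain, the classical integral representations require a cone, horn or rectangle condition \cite{BIN}, and Kudryavtsev \cite{Ku} proves extension theorems for a special class of domains. Triebel \cite{Tr} treats arbitrary bounded domains by means of different spaces, weighted by powers of the distance to the boundary. We know of no earlier necessary and sufficient geometric condition for boundedness or H\"older continuity in the space \eqref{space}.

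For isotropic Sobolev spaces the role of the domain is well understood. There are capacitary criteria \cite{Ma}, and embeddings force lower bounds for the measure of the intersections of $Q$ with balls \cite{HKT}. In that theory all bounded convex domains have the same embeddings, since they are Lipschitz. For the space \eqref{space}, a square, a disc and a tilted square behave in three different ways.

We solve the Embedding Problem, up to constant factors, for all bounded convex domains in all dimensions. For example, if $Q\subset(0,1)^n$ is convex, the reproducing kernel $\mathcal K$ of $\tilde H^1(Q)$ satisfies
\[
\mathcal K(z,z)\asymp\int_{(0,1)^n}\frac{r_1\cdots r_n}{\big|Q\cap\prod_j(z_j-r_j,z_j+r_j)\big|}\,dr,
\]
with constants depending only on $n$. The integral is a multiparameter analogue of the Wolff potential \cite{HW} of a point mass. The lower bound comes from sums of bump functions. The difficulty lies in the upper bound, because the rectangle spanned by two points of $Q$ need not be contained in $Q$. We construct a representation formula which uses only averages of mixed derivatives over sections of $Q$. The recursion defining its kernels is modeled on the anchored and ANOVA decompositions in product domains \cite{KSWW}. The new step is Lemma~\ref{lem:support}, which shows that in a convex domain the kernels vanish on all sections that are too small.

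Sections~\ref{sec:not} and \ref{sec:geom} fix the function spaces and the geometric quantities. The results are stated in Section~\ref{sec:main}. Section~\ref{sec:prelim} constructs the kernels and the test functions. Section~\ref{sec:proof} contains the representation formula and the proofs of the main results, and Section~\ref{sec:concl} returns to the control problem.

\subsection{Notations}\label{sec:not}

Let $N=\{1,\dots,n\}$, $\mathbb N=\{1,2,\dots\}$, $\one=(1,\dots,1)$ and $r^k=\prod_j r_j^{k_j}$. Inequalities between vectors are understood componentwise. We write $|E|$ for the Lebesgue measure of $E$ and $1_E$ for its indicator. Unless stated otherwise, $1<p<\infty$ and $p'=p/(p-1)$.
\begin{itemize}
\item For $A\subset N$ we put $A'=N\setminus A$, $x_A=(x_j)_{j\in A}\in\R^A$ and $D^A=\prod_{j\in A}D_j$. The space $\R^\emptyset$ is a single point of measure one.
\item For $k\in\mathbb N^n$ and $1\le p<\infty$, $\tW^k_p(Q)$ is the Banach space of functions on $Q$ with finite norm
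\[
\|u\|_{\tW^k_p(Q)}=\Big(\sum_{0\le\alpha\le k}\|D^\alpha u\|^p_{L_p(Q)}\Big)^{1/p}.
\]
We write $\tW^1_p$ if $k=\one$, so that $\tilde H^1=\tW^1_2$. Point values refer to the representative which is continuous in the open set $Q$ (see Theorem~\ref{thm:rep}).
\item The symbols $\hookrightarrow$ and $\Subset$ stand for bounded and compact embedding.
\item $X\asymp Y$ means $cY\le X\le CY$, where both sides may be infinite. In estimates for a general convex domain, the positive constants $c,C$ depend only on $n,p,k$.
\end{itemize}

\subsection{Boxes and Sections of a Convex Domain}\label{sec:geom}

Translations and dilations of the individual variables replace the above norms by equivalent ones. Therefore, except in Corollary~\ref{cor:smooth} and in examples, \emph{$Q$ is a nonempty open convex subset of $(0,1)^n$}. We call $Q$ \emph{normalized} if its projection on every axis is $(0,1)$. Every bounded convex domain can be normalized by such a change of variables.

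For $z\in\overline Q$ and $r\in(0,1)^n$ let
\begin{equation}\label{f}
P(z,r)=\prod_{j=1}^n(z_j-r_j,z_j+r_j),\quad V(z,r)=|Q\cap P(z,r)|,\quad
f(z,r)=\Big(\frac{r_1\cdots r_n}{V(z,r)}\Big)^{\frac1{p-1}}.
\end{equation}
Let $Q_A$ be the projection of $Q$ on $\R^A$. For $t\in Q_A$ consider the section
\[
Q(t)=\{x\in Q:\ x_A=t\},
\]
and denote its $(n-|A|)$-dimensional measure by $w_A(t)$. Thus $w_\emptyset=|Q|$ and $w_N=1$. By Brunn's theorem \cite{BF}, $w_A^{1/(n-|A|)}$ is positive and concave on $Q_A$ if $A\ne N$. We abbreviate $w_j=w_{\{j\}}$. For normalized $Q$ and $\delta>0$ we define
\begin{align*}
\omega(\delta)&=\sup\big\{|u(z)-u(z')|:\ \|u\|_{\tW^1_p(Q)}\le1,\ z,z'\in Q,\ \max_j|z_j-z_j'|\le\delta\big\},\\
\Omega(\delta)&=\sup_{z\in Q}\int_{\{r\in(0,1)^n:\ \min_j r_j\le\delta\}}f(z,r)\,dr,\\
\Phi(\delta)&=\sum_{j=1}^n\int_{\{t\in(0,1):\ \min(t,1-t)\le\delta\}}w_j(t)^{-\frac1{p-1}}\,dt .
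\end{align*}

\section{Main Results}\label{sec:main}

The first two theorems solve the Embedding Problem for convex domains.

\begin{theorem}\label{thm:point}
Let $Q\subset(0,1)^n$ be a convex domain, $1<p<\infty$ and $k\in\mathbb N^n$. For every $z\in Q$,
\begin{equation}\label{point}
\sup_{\|u\|_{\tW^k_p(Q)}\le1}|u(z)|^{p'}\asymp I_k(z):=\int_{(0,1)^n}r^{p'(k-\one)}f(z,r)\,dr,
\end{equation}
with constants depending only on $n,p,k$. The three conditions $\tW^k_p(Q)\subset L_\infty(Q)$, $\tW^k_p(Q)\hookrightarrow C(\overline Q)$ and $\sup_Q I_k<\infty$ are equivalent.
\end{theorem}

\begin{theorem}\label{thm:incr}
Let $Q\subset(0,1)^n$ be a convex domain and $1<p<\infty$. For $z,z'\in Q$ let $T(z,z')$ be the set of $r\in(0,1)^n$ such that $r_j\le|z_j-z_j'|$ for some $j$. Then
\begin{equation}\label{incr}
\sup_{\|u\|_{\tW^1_p(Q)}\le1}|u(z)-u(z')|^{p'}\asymp\int_{T(z,z')}\big(f(z,r)+f(z',r)\big)\,dr.
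\end{equation}
If $Q$ is normalized, then
\begin{equation}\label{modulus}
\omega(\delta)^{p'}\asymp\Omega(\delta),\qquad0<\delta\le1.
\end{equation}
The constants depend only on $n,p$. In particular, for normalized $Q$ and $0<\mu\le1$, we have $\tW^1_p(Q)\hookrightarrow C^{0,\mu}(\overline Q)$ if and only if $\delta^{-\mu p'}\Omega(\delta)$ is bounded on $(0,1]$.
\end{theorem}

For the exponent $1-1/p$ of the whole space, and hence for \eqref{half}, the criterion takes the following form.

\begin{corollary}\label{cor:end}
Let $n\ge2$ and let $Q$ be a normalized convex domain. Then $\tW^1_p(Q)\hookrightarrow C^{0,1-1/p}(\overline Q)$ if and only if the norms of the embeddings $\tW^1_p(Q(t))\hookrightarrow L_\infty(Q(t))$ are bounded uniformly over all hyperplane sections $Q(t)=Q\cap\{x_j=t\}$. For $n=2$ this means that $\partial Q$ contains a segment of each of the four sides of the unit square.
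\end{corollary}

If $p>n/2$, boundedness is decided by the sizes of the hyperplane sections alone. For $\tilde H^1$ this covers exactly the dimensions $2$ and $3$ considered in \cite{AS}.

\begin{theorem}\label{thm:sections}
Let $n\ge2$, $p>n/2$, and let $Q$ be a normalized convex domain.
\begin{itemize}
\item[(a)] $\tW^1_p(Q)\subset L_\infty(Q)$ if and only if
\begin{equation}\label{crit}
\int_0^1w_j(t)^{-\frac1{p-1}}\,dt<\infty,\qquad j=1,\dots,n.
\end{equation}
In this case $\tW^1_p(Q)\Subset C(\overline Q)$.
\item[(b)] Let $0<\mu\le1$ and $\mu<2-n/p$. Then $\tW^1_p(Q)\hookrightarrow C^{0,\mu}(\overline Q)$ if and only if $\delta^{-\mu p'}\Phi(\delta)$ is bounded.
\end{itemize}
On the other hand, for every $n\ge3$ there is a normalized convex polytope $Q$ with $\inf w_j>0$ for all $j$, such that $\tW^1_p(Q)\not\subset L_\infty(Q)$ whenever $1<p\le n/2$. For $n=3$, $p=2$, this polytope has $\omega(\delta)\asymp\sqrt{\delta\log(2/\delta)}$ on $(0,1]$, so (b) can fail at $\mu=2-n/p$.
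\end{theorem}

As an example, take $n\in\{2,3\}$ and $Q=\{\sum_j|x_j|^q<1\}$, $1\le q<\infty$. The section at depth $t$ has size of order $t^{(n-1)/q}$. Hence $\tilde H^1(Q)\subset L_\infty(Q)$ if and only if $q>n-1$, and then the exact H\"older exponent is $\frac12-\frac{n-1}{2q}$. Thus boundedness fails in a square turned by $45^\circ$.

Our last statement does not require convexity.

\begin{corollary}\label{cor:smooth}
Let $n\ge2$ and let $Q\subset\R^n$ be a bounded domain with $C^2$ boundary. Put $k_*=\min_jk_j$ and $\mu_*=1-\frac{n+1}{2p}$.
\begin{itemize}
\item[(a)] If $pk_*>\frac{n+1}2$, then $\tW^k_p(Q)\hookrightarrow L_\infty(Q)$. If $\mu_*>0$, then $\tW^1_p(Q)\hookrightarrow C^{0,\mu_*}(\overline Q)$.
\item[(b)] For almost every rotation of $Q$, and in particular for a ball, both statements are sharp. Namely, $\tW^k_p(Q)$ contains an unbounded nonnegative function if $pk_*\le\frac{n+1}2$, and $\tW^1_p(Q)\not\subset C^{0,\mu}(\overline Q)$ if $0<\mu_*<\mu\le1$.
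\end{itemize}
\end{corollary}

\section{Preliminary Results}\label{sec:prelim}

For $t\in Q_A$ let $g(t)$ be the centroid of $Q(t)$. We call $Q^*(t)=\frac12\big(g(t)+Q(t)\big)$ the \emph{core} of the section. If $L$ is affine and nonnegative on $Q(t)$, then
\begin{equation}\label{core}
L(y)\ge\theta\sup_{Q(t)}L\quad\text{for all } y\in Q^*(t),\qquad\theta=\frac1{2(n+1)}.
\end{equation}
Indeed, suppose the section has dimension $d\ge1$. By Minkowski's theorem on the centroid \cite{BF}, the point $g-(x-g)/d$ lies in $\overline{Q(t)}$ for every $x\in Q(t)$. Hence $L(x)\le(d+1)L(g)$, while $L\ge L(g)/2$ on the core.

Let $\nu_{A,t}$ be the uniform probability measure on $Q^*(t)$. For $t\in\R^A\setminus Q_A$, let $\nu_{A,t}$ be the unit mass at the point $y$ with $y_A=t$, $y_{A'}=0$. In both cases $\nu_{A,t}$ is carried by the plane $\{y_A=t\}$, and its dependence on $t$ is Borel. For $\varepsilon\in\{0,1\}^n$ put
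\[
H^\varepsilon_A(y,t)=\prod_{j\in A}\big(1_{\{y_j\ge t_j\}}-\varepsilon_j\big),\qquad H_A=H_A^0,\qquad H^\varepsilon_\emptyset=1.
\]
Up to sign, these are the indicators of the orthants with vertex $t$.

\begin{definition}
For $z\in Q$, $A\subset N$ and $t\in\R^A$, the numbers $\rho_A(z,t)$ are defined by induction on $|A|$ from the relations
\begin{equation}\label{rec}
H_A(z,t)=\sum_{B\subset A}\rho_B(z,t_B)\int H_{A\setminus B}(y,t)\,d\nu_{B,t_B}(y).
\end{equation}
\end{definition}

The term with $B=A$ equals $\rho_A(z,t)$, so the definition is meaningful, and $\rho_\emptyset=1$.

\begin{lemma}\label{lem:kernel}
The kernels $\rho_A$ have the following properties.
\begin{itemize}
\item[(a)] $\rho_A(z,\cdot)$ is a Borel function, and $|\rho_A|\le C(n)$.
\item[(b)] If $\rho_A(z,t)\ne\rho_A(z',t)$, then for some $j\in A$ the number $t_j$ lies in the closed interval with endpoints $z_j,z_j'$.
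\item[(c)] For every $\varepsilon\in\{0,1\}^n$,
\begin{equation}\label{receps}
\rho_A(z,t)=H^\varepsilon_A(z,t)-\sum_{B\subsetneq A}\rho_B(z,t_B)\int H^\varepsilon_{A\setminus B}(y,t)\,d\nu_{B,t_B}(y).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
The integrals in \eqref{rec} lie in $[0,1]$ and do not depend on $z$. This gives (a) and (b) by induction. To prove (c), put $\lambda_E=\prod_{j\in A\setminus E}(-\varepsilon_j)$ for $E\subset A$. Expanding the product, we have
\[
H^\varepsilon_{A\setminus B}=\sum_{E:\ B\subset E\subset A}\lambda_EH_{E\setminus B},\qquad B\subset A.
\]
Now write \eqref{rec} for the set $E$ and the point $t_E$, multiply by $\lambda_E$, and sum over $E\subset A$.
\end{proof}

By (c), we may compute $\rho_A(z,t)$ with any orthant at $t$. The next lemma uses the orthant on which a given affine function decreases.

\begin{lemma}[Support of the Kernels]\label{lem:support}
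Let $z\in Q$ and $\rho_A(z,t)\neq0$. Then $t\in Q_A$, and every positive concave function $F$ on $Q_A$ satisfies
\begin{equation}\label{harnack}
F(t)\ge\theta^{|A|}F(s)\quad\text{for all } s\in Q_A\text{ with }|s_j-z_j|\le|t_j-z_j|,\ j\in A.
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $|A|$, the case $A=\emptyset$ being trivial. It suffices to prove \eqref{harnack} for affine functions $L$ on $\R^A$ which are positive on $Q_A$, without assuming $t\in Q_A$. Indeed, the choice $s=z_A$ then gives $L(t)>0$ for all such $L$. Every point outside the open convex set $Q_A$ is a zero of some such $L$, so $t\in Q_A$. Finally, a positive concave $F$ has an affine majorant $L$ with $L(t)=F(t)$.

Let $L(x)=a_0+\sum_{j\in A}a_jx_j$ be positive on $Q_A$, and let $s$ be as in \eqref{harnack}. Choose $\varepsilon_j=1$ if $j\in A$ and $a_j>0$, and $\varepsilon_j=0$ otherwise. Then for every $E\subset A$,
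\begin{equation}\label{sign}
H^\varepsilon_E(y,t)\ne0\quad\Longrightarrow\quad a_j(y_j-t_j)\le0\ \text{ for all }j\in E.
\end{equation}
At least one term on the right-hand side of \eqref{receps} is nonzero.

Suppose first that $H^\varepsilon_A(z,t)\ne0$. By \eqref{sign},
\[
L(t)=L(z_A)+\sum_{j\in A}|a_j||t_j-z_j|\ge L(s)>0,
\]
which implies the claim.

Otherwise, the term of some $B\subsetneq A$ is nonzero. Then $\rho_B(z,t_B)\ne0$, so $t_B\in Q_B$ by the induction hypothesis. Moreover, there is $y\in Q^*(t_B)$ with $H^\varepsilon_{A\setminus B}(y,t)\ne0$. Since $y_B=t_B$, \eqref{sign} gives $L(t)\ge L(y_A)$. The function
\[
F_1(\tau)=\sup\{L(x_A):\ x\in Q,\ x_B=\tau\},\qquad\tau\in Q_B,
\]
is positive, and it is concave because $Q$ is convex. Using \eqref{core} and then the induction hypothesis for $F_1$, we obtain
\[
L(t)\ge L(y_A)\ge\theta F_1(t_B)\ge\theta^{|B|+1}F_1(s_B)\ge\theta^{|A|}L(s).\qedhere
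\]
\end{proof}

Put $G_A(z)=\{x\in Q:\rho_A(z,x_A)\ne0\}$ and $d_A(x,z)=(|x_j-z_j|)_{j\in A}$.

\begin{corollary}\label{cor:weight}
Let $z\in Q$ and $A\subset N$. Then $w_A(x_A)\ge c\,w_A(z_A)$ for $x\in G_A(z)$. Moreover, for every Borel function $\varphi\ge0$ on $[0,1)^A$,
\begin{equation}\label{weight}
\int_{G_A(z)}\frac{\varphi(d_A(x,z))}{w_A(x_A)^{p'}}\,dx\le C\int_{(0,1)^A\times(\frac12,1)^{A'}}\varphi(r_A)f(z,r)\,dr.
\end{equation}
\end{corollary}

\begin{proof}
Let $\rho_A(z,t)\ne0$. Lemma~\ref{lem:support} with $F=w_A^{1/(n-|A|)}$ gives $w_A(s)\le Cw_A(t)$ for all $s$ as in \eqref{harnack}. For $A=N$ this inequality is trivial. Taking $s=z_A$ proves the first claim.

Now let $r\in(0,1)^A\times(\frac12,1)^{A'}$ and $r_A=d_A(t,z)$. Integrating the same inequality in $s$, we get
\[
V(z,r)\le Cw_A(t)\prod_{j\in A}r_j\le Cw_A(t)\,r^{\one},
\qquad\text{that is,}\qquad w_A(t)^{-\frac1{p-1}}\le Cf(z,r).
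\]
By Fubini's theorem, the left-hand side of \eqref{weight} equals
\[
\int_{\{t:\ \rho_A(z,t)\ne0\}}\varphi(d_A(t,z))\,w_A(t)^{-\frac1{p-1}}\,dt.
\]
We insert the preceding bound and average over $r_{A'}\in(\frac12,1)^{A'}$. The substitution $r_A=d_A(t,z)$ in each of the $2^{|A|}$ orthants at $z_A$ then yields \eqref{weight}.
\end{proof}

The last lemma of this section provides the lower bounds.

\begin{lemma}\label{lem:test}
Let $z\in Q$. Let $T\subset(0,1)^n$ be a Borel set such that $r\in T$ and $0<\tilde r\le r$ imply $\tilde r\in T$. Then
\[
\int_Tr^{p'(k-\one)}f(z,r)\,dr\le C\sup|u(z)|^{p'},
\]
where the supremum is over smooth $u$ which vanish outside $\bigcup_{r\in T}P(z,r)$ and satisfy $\|u\|_{\tW^k_p(Q)}\le1$.
\end{lemma}

\begin{proof}
Call $r$ dyadic if all $r_j\in\{\frac12,\frac14,\dots\}$, and put $a_r=(r^k/V(z,r))^{1/(p-1)}$. The blocks $\prod_j[r_j,2r_j)$ with dyadic $r\in T$ cover $T$. Since $V(z,\cdot)$ is nondecreasing, the integral over such a block is at most $Ca_rr^k$. Thus it suffices to estimate
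\[
S=\sum_{r\in\mathcal D}a_rr^k=\sum_{r\in\mathcal D}a_r^pV(z,r)
\]
for a finite nonempty set $\mathcal D$ of dyadic points of $T$.

Fix $\psi\in C_c^\infty(-1,1)$ with $\psi=1$ on $[-\frac12,\frac12]$, and set
\[
\Psi_r(x)=\prod_{j=1}^nr_j^{k_j}\psi\Big(\frac{x_j-z_j}{r_j}\Big),\qquad u=\sum_{r\in\mathcal D}a_r\Psi_r.
\]
For $0\le i\le k_j$, the sum $\sum_{m\ge1}2^{-m(k_j-i)}|\psi^{(i)}(2^m\tau)|$ is bounded in $\tau$. Indeed, for $i=0$ it is dominated by a geometric series, and for $i\ge1$ it has at most one nonzero term. Hence $\sum_r|D^\alpha\Psi_r|\le C$ for $\alpha\le k$. By H\"older's inequality,
\[
|D^\alpha u|^p\le C\sum_{r\in\mathcal D}a_r^p|D^\alpha\Psi_r|\le C\sum_{r\in\mathcal D}a_r^p1_{P(z,r)}.
\]
Therefore $\|u\|^p_{\tW^k_p(Q)}\le CS$, while $u(z)=S$. Dividing $u$ by its norm completes the proof.
\end{proof}

\section{Representation Theorem and Proofs of the Main Results}\label{sec:proof}

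For $z,x\in Q$ and $A\subset N$ define
\begin{equation}\label{K}
K_A(z,x)=\frac{2^{n-|A|}\rho_A(z,x_A)}{w_A(x_A)}\,1_{Q^*(x_A)}(x).
\end{equation}

\begin{theorem}[Newton--Leibniz Formula in Convex Domains]\label{thm:rep}
Every $u\in\tW^1_1(Q)$ has a representative which is continuous in $Q$ and satisfies
\begin{equation}\label{NL}
u(z)=\sum_{A\subset N}\int_QK_A(z,x)\,D^Au(x)\,dx\qquad\text{for all } z\in Q.
\end{equation}
\end{theorem}

\begin{proof}
First let $u\in C_c^\infty(\R^n)$. Integration in the variables $x_{B'}$ gives
\begin{equation}\label{ftc}
\int_{\R^{B'}}H_{B'}(y,x)D^Nu(x)\,dx_{B'}=D^Bu(y)\qquad\text{if } y_B=x_B.
\end{equation}
Multiply \eqref{rec}, with $A=N$ and $t=x$, by $D^Nu(x)$ and integrate over $\R^n$. By \eqref{ftc} and Fubini's theorem,
\[
u(z)=\sum_{B\subset N}\int_{\R^B}\rho_B(z,t)\int D^Bu\,d\nu_{B,t}\,dt.
\]
By Lemma~\ref{lem:support}, only $t\in Q_B$ contribute. For these $t$ the measure $\nu_{B,t}$ has density $2^{n-|B|}/w_B(t)$ on $Q^*(t)$, and \eqref{NL} follows.

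Restrictions of $C_c^\infty(\R^n)$ are dense in $\tW^k_p(Q)$ for $1\le p<\infty$, as one sees by dilating about a point of $Q$, mollifying and cutting off. By Corollary~\ref{cor:weight}, $|K_A(z,x)|\le C/w_A(z_A)$, and the right-hand side is locally bounded for $z\in Q$. Hence smooth functions converging in $\tW^1_1(Q)$ converge locally uniformly in $Q$, and \eqref{NL} passes to the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
The lower bound is Lemma~\ref{lem:test} with $T=(0,1)^n$. For the upper bound we may assume that $u$ is smooth. As in Sobolev's integral representation (see \cite{Ma}), we pass to the Taylor polynomial
\[
v(x)=\sum_{0\le\beta\le k-\one}\frac{(z-x)^\beta}{\beta!}D^\beta u(x).
\]
We have $v(z)=u(z)$. The sums telescope under differentiation:
\[
D_j\sum_{i<k_j}\frac{(z_j-x_j)^i}{i!}D_j^i=\frac{(z_j-x_j)^{k_j-1}}{(k_j-1)!}D_j^{k_j}.
\]
Since $|x_j-z_j|<1$ in $Q$, it follows that
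\[
|D^Av(x)|\le\prod_{j\in A}|x_j-z_j|^{k_j-1}\sum_{0\le\alpha\le k}|D^\alpha u(x)|.
\]
Apply \eqref{NL} to $v$, and note that $|K_A(z,x)|\le C1_{G_A(z)}(x)/w_A(x_A)$. H\"older's inequality and \eqref{weight} with $\varphi(r_A)=\prod_{j\in A}r_j^{p'(k_j-1)}$ give
\[
|u(z)|\le CI_k(z)^{1/p'}\|u\|_{\tW^k_p(Q)}.
\]
This proves \eqref{point}. An inclusion into $L_\infty(Q)$ is bounded by the closed graph theorem, so it is equivalent to $\sup_QI_k<\infty$. By density of smooth functions, its range then lies in $C(\overline Q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:incr}]
For $r\in T(z,z')$ we have $z'\notin P(z,r)$ and $z\notin P(z',r)$. Hence Lemma~\ref{lem:test}, applied at $z$ and at $z'$, gives the lower bound in \eqref{incr}.

Let $\varphi_A$ be the indicator of the set of $r_A$ such that $r_j\le|z_j-z_j'|$ for some $j\in A$. By Lemma~\ref{lem:kernel}(a),(b) and \eqref{K},
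\[
|K_A(z,x)-K_A(z',x)|\le\frac C{w_A(x_A)}\sum_{\zeta\in\{z,z'\}}1_{G_A(\zeta)}(x)\,\varphi_A(d_A(x,\zeta)).
\]
The upper bound in \eqref{incr} now follows from \eqref{NL}, H\"older's inequality and \eqref{weight}.

Let $Q$ be normalized. From \eqref{incr} we get $\omega(\delta)^{p'}\le C\Omega(\delta)$. Conversely, given $z\in Q$ and $j$, choose $x\in Q$ with $|x_j-z_j|\ge\frac13$ and put $z'=z+\delta(x-z)$. Then $T(z,z')\supset\{r_j\le\delta/3\}$. Monotonicity of $V$ gives $f(z,r)\le Cf(z,r/3)$. Therefore
\[
\int_{\{r_j\le\delta\}}f(z,r)\,dr\le C\int_{\{r_j\le\delta/3\}}f(z,r)\,dr\le C\omega(\delta)^{p'}.
\]
Summing over $j$ proves \eqref{modulus}. The H\"older criterion follows from \eqref{modulus} and Theorem~\ref{thm:point}, since $\Omega(1)=\sup_QI_{\one}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:end}]
If the H\"older embedding holds, then $\Omega(\delta)\le M\delta$ for some $M$. Fix $z\in Q$ and an index, say $j=1$, and write $r=(r_1,\hat r)$. Let $\hat V$ and $\hat I_{\one}$ be the functions $V$ and $I_{\one}$ of the $(n-1)$-dimensional domain $Q(z_1)$. The sections of the open convex set $\{x\in Q:|x_i-z_i|<r_i,\ i\ge2\}$ have continuous measure near $x_1=z_1$. Hence $V(z,r)/(2r_1)\to\hat V(z,\hat r)$ as $r_1\to0$. By Fatou's lemma,
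\[
2^{-\frac1{p-1}}\hat I_{\one}(z)\le\liminf_{\delta\to0}\int_{(0,1)^n}f\big(z,(\delta r_1,\hat r)\big)\,dr\le M.
\]
Theorem~\ref{thm:point} in dimension $n-1$, whose constants do not depend on the domain, gives the uniform bound.

Conversely, suppose that the embeddings for the sections have norms at most $M$. For smooth $u$, integration along the segment $[z,z']$ and H\"older's inequality give
\[
|u(z)-u(z')|\le M\sum_j\Big|\int_{z_j}^{z_j'}\|D_ju\|_{\tW^1_p(Q\cap\{x_j=t\})}\,dt\Big|
\le M\sum_j|z_j-z_j'|^{1-\frac1p}\|u\|_{\tW^1_p(Q)}.
\]
Together with the bound for $\|u\|_{L_p(Q)}$ and density, this proves the embedding.

For an interval of length $\ell\le1$ the norm of the embedding into $L_\infty$ is $\asymp\ell^{-1/p}$. So for $n=2$ the condition is that the concave functions $w_1,w_2$ have positive limits at $0$ and $1$. These limits are the lengths of the intersections of $\partial Q$ with the sides of the square.
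\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sections}]
Put $\kappa=\frac{2p-n}{p-1}=p'(2-\frac np)$. We claim that for all $1<p<\infty$ and $0<\delta\le1$,
\begin{equation}\label{sandwich}
c\,\Phi(\delta)\le\Omega(\delta)\le C\int_0^1\lambda^{\kappa-1}\Phi(\delta/\lambda)\,d\lambda.
\end{equation}
Let $V_j(\tau,s)=|\{x\in Q:|x_j-\tau|<s\}|$. Since $w_j^{1/(n-1)}$ is positive and concave on $(0,1)$, we have $w_j(t_2)\ge4^{1-n}w_j(t_1)$ for $0<t_1\le t_2\le\frac34$. Consequently,
\begin{align}
V_j(0,s)&\le Cs\,w_j(s),&&0<s\le\tfrac12,\label{V1}\\
V_j(\tau,s)&\ge\int_{\tau+s/8}^{\tau+s/4}w_j\,dt\ge cs\,w_j(s/8),&&0<\tau\le\tfrac12,\ 0<s\le1.\label{V2}
\end{align}
Symmetric estimates hold at the other end of $(0,1)$.

For the lower bound in \eqref{sandwich} we may assume $\delta\le\frac12$, since $\Phi$ is constant on $[\frac12,\infty)$. Using $V(z,r)\le V_j(z_j,r_j)$ and restricting the variables $r_i$, $i\neq j$, to $(\frac12,1)$, we get
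\[
\Omega(\delta)\ge c\int_0^\delta\Big(\frac s{V_j(z_j,s)}\Big)^{\frac1{p-1}}ds.
\]
Let $z_j$ tend to $0$ and to $1$. Fatou's lemma and \eqref{V1} give the lower bound.

For the upper bound, consider the part of $(0,1)^n$ where $r_j$ is the smallest coordinate and $r_i$ is the second smallest. Put $\lambda=r_i$ and $s=r_j/\lambda\le1$. The homothety with center $z$ and ratio $\lambda$ maps $\{x\in Q:|x_j-z_j|<s\}$ into $Q\cap P(z,r)$. Thus $V(z,r)\ge\lambda^nV_j(z_j,s)$. Since $r^{\one}\le s\lambda^2$, we obtain
\[
f(z,r)\le\lambda^{\kappa-2}\Big(\frac s{V_j(z_j,s)}\Big)^{\frac1{p-1}}.
\]
Here $dr_j=\lambda\,ds$, and $r_j\le\delta$ means $s\le\delta/\lambda$. Integrating with the help of \eqref{V2} and summing over $i,j$ proves \eqref{sandwich}.

Let $p>n/2$, so that $\kappa>0$. By \eqref{sandwich}, $\Omega(1)<\infty$ is equivalent to \eqref{crit}. If \eqref{crit} holds, then $\Omega(\delta)\to0$ as $\delta\to0$ by dominated convergence. Theorems~\ref{thm:point} and \ref{thm:incr} and the Arzel\`a--Ascoli theorem give (a). If $\mu p'<\kappa$, then \eqref{sandwich} shows that $\delta^{-\mu p'}\Omega(\delta)$ is bounded exactly when $\delta^{-\mu p'}\Phi(\delta)$ is. This gives (b).

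It remains to construct the polytope. We work in $(-1,1)^n$, since normalization changes only the constants. Let $Q$ be the interior of the convex hull of the point $a=(-\frac34,-\frac34,0,\dots,0)$ and the $n$ boxes
\[
\{x:\ |x_j|\le1,\ |x_i|\le\tfrac14\text{ for }i\ne j\},\qquad j=1,\dots,n.
\]
Then $\inf w_j>0$, so $\Phi(\delta)\le C\min(1,\delta)$. The function $\ell(x)=(x_1-a_1)+(x_2-a_2)$ is at least $\frac14$ on the boxes. By convexity, $|x-a|\le C\ell(x)$ in $Q$. Hence $V(a,r)\le Cr_1r_2^{n-1}$ for $r_1\le r_2$. If in addition $r_3,\dots,r_n>\frac12$, then $f(a,r)\ge cr_2^{\kappa-2}$. Letting $z\to a$, we obtain from Fatou's lemma and \eqref{sandwich} that
\[
\Omega(\delta)\asymp\int_0^1\lambda^{\kappa-2}\min(\lambda,\delta)\,d\lambda.
\]
For $p\le n/2$ the integral diverges. For $n=3$, $p=2$ we have $\kappa=1$, and the integral equals $\delta(1+\log\frac1\delta)$. Theorems~\ref{thm:point} and \ref{thm:incr} complete the proof.
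\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
(a) First let $Q$ be the ball inscribed in $(0,1)^n$, with center $o$. Given $z$ and $r$, put $s=\min_jr_j$ and $y=z+s(o-z)$. Then $|y-z|<s/2$. The point $y$ divides every chord through it into two parts whose lengths have product $\frac14-|y-o|^2\ge s/4$. Hence, for each $j$, the closure of $Q\cap P(z,r)$ contains a segment parallel to the $x_j$-axis which starts at $y$ and has length $\frac12\min(r_j,\sqrt s)$. The simplex spanned by these segments shows that
\[
V(z,r)\ge c\prod_j\min(r_j,\sqrt s)\ge c\,s^{\frac{n-1}2}r^{\one},
\qquad\text{so that}\qquad f(z,r)\le Cs^{-\frac{n-1}{2(p-1)}}.
\]
Thus $\sup_QI_k<\infty$ if $pk_*>\frac{n+1}2$, and $\Omega(\delta)\le C\delta^{\mu_*p'}$ if $\mu_*>0$. By Theorems~\ref{thm:point} and \ref{thm:incr}, (a) holds for balls.

For a general $C^2$ domain, fix a small $\varrho>0$. If $\operatorname{dist}(z,\partial Q)<\varrho$, let $b(z)$ be the point at distance $\varrho$ from $\partial Q$ on the inner normal through $z$. Otherwise let $b(z)=z$. The map $b$ is continuous on $\overline Q$, and each $z\in Q$ lies in the open ball $B_z\subset Q$ with center $b(z)$ and radius $\varrho$. This gives the $L_\infty$ bound.

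Now let $\delta=|z-z'|<\varrho/2$ be so small that $|b(z)-b(z')|\le\varrho/2$. Put $\tau=2\delta/\varrho$ and $y=(1-\tau)z+\tau b(z)\in B_z$. Then $|y-z|\le2\delta$ and
\[
|y-b(z')|<(1-\tau)(\varrho+\delta)+\tau\varrho/2\le\varrho,
\]
so $y\in B_{z'}$. The H\"older estimates in $B_z$ and $B_{z'}$, applied to the pairs $z,y$ and $y,z'$, complete the proof of (a).

(b) Let $h(\xi)=\sup_{x\in Q}\xi\cdot x$. This function is convex and positively homogeneous. By Alexandrov's theorem \cite{EG}, it has a second order Taylor expansion at almost every unit vector. After almost every rotation of $Q$, this is the case at all $n$ coordinate vectors.

Let $e$ be a coordinate vector and $a=\nabla h(e)$. Then $a\in\partial Q$ is the point where $e\cdot x$ is maximal. As $h$ is Lipschitz, there is $M>0$ such that
\[
h(e+\xi)\le(e+\xi)\cdot a+M|\xi|^2\qquad\text{for all }\xi\in\R^n.
\]
Write $x\in Q$ as $x=a-te+\eta$ with $t>0$ and $\eta\perp e$. The inequality $(e+\xi)\cdot x\le h(e+\xi)$ with $\xi=\eta/(2M)$ gives $|\eta|^2\le4Mt$. So the section of $Q$ at depth $t$ has measure $O(t^{(n-1)/2})$.

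If $pk_*\le\frac{n+1}2$, take $e=e_j$ with $k_j=k_*$, and let
\begin{equation}\label{loglog}
u(x)=\log\log\frac{3\operatorname{diam}Q}{t}.
\end{equation}
This function is positive and unbounded, and it depends only on $x_j$. Its derivative of order $i\ge1$ is $O(t^{-i}/|\log t|)$ as $t\to0$. Since $t^{\frac{n-1}2-pk_*}|\log t|^{-p}$ is integrable near zero, $u\in\tW^k_p(Q)$.

If $0<\mu_*<\beta<\mu$, then in the same way $u=t^\beta$ belongs to $\tW^1_p(Q)$. Since $e$ is the outer normal at $a$, the points $a-te$ lie in $Q$ for small $t>0$. Hence $u\notin C^{0,\mu}(\overline Q)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

In a bounded convex body, the size and the modulus of continuity of the elements of $\tilde H^1(Q)$ are determined, up to constants, by the volumes that axis-parallel boxes cut from the body. In dimensions $2$ and $3$, the norm controls the maximum of the conductivity exactly when $\int dt/w_j(t)$ converges for every axis, and the embedding into $C(\overline Q)$ is then compact.

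These results separate the two dimensions treated in \cite{AS}. In every planar $C^2$ body, the embedding \eqref{half} holds with $\frac14$ in place of $\frac12$, and for almost every orientation of the axes this exponent is optimal. In a three-dimensional $C^2$ body, for almost every orientation, every ball of $\tilde H^1(Q)$ centered at zero with radius greater than $\sigma_0|Q|^{1/2}$ contains unbounded conductivities $\sigma_0+\epsilon u$, with $u$ as in \eqref{loglog} and $\epsilon>0$ small. Functions which extend to a neighborhood of $\overline Q$ within the class $\tilde H^1$ are H\"older continuous with exponent $\frac12$. Thus the extension assumption in \cite{AS} excludes some controls already in the disc and in the ball. Our results concern the control space, and we do not claim that the convergence theorem of \cite{AS} fails in these domains.

\end{document}
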